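# The Price of Dimension in Post Reinforcement Learning Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a policy can be evaluated from reinforcement learning (RL) logs when the model for the stage-wise treatment effects, or blips, is large. Consider $n$ episodes of $L$ stages, binary treatments with exploration probability $\epsilon$, and blips that are linear in $d$ well-conditioned features. For fixed $L$, the minimax mean squared error of the policy value is of order

$$
\frac1{n\epsilon}\Big(1+\frac{\min(d,n)}{n\epsilon}\Big)^{L-1},
$$

capped at one. Our bounds match up to constants, except for a logarithmic gap when $n/\log n\lesssim d<n$. The lower bound uses independent episodes. The upper bound holds for every adaptive agent and comes with finite-sample confidence intervals. For Hölder-smooth blips we obtain a nonparametric minimax rate whose exponent depends on the horizon. We also give an $\epsilon$-greedy example in which adaptively weighted GMM loses a factor $d$ and its Wald interval has limiting coverage tending to zero as $d$ grows.

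## 1. Introduction

An organization that has deployed an RL algorithm often wants to know what would have happened under the status quo. The logs answer this only indirectly. Once the algorithm has moved away from the status quo treatment, it returns to it only when it explores, with some small probability $\epsilon$ per stage. Importance weighting (Precup et al. 2000) uses the episodes that explore at all $L$ stages, so its effective sample size is $n\epsilon^L$.

A second difficulty is that the algorithm learns from earlier episodes, which makes the observations dependent. For bandits, this can be handled by adaptive weighting (Deshpande et al. 2018, Hadad et al. 2021, Bibaut et al. 2021, Leiner et al. 2026). Syrgkanis and Zhan (2023), henceforth SZ, carry the approach to multiple stages. They assume a structural nested mean model with linear blips (Robins 2004, Lewis and Syrgkanis 2021) and fit it by an adaptively weighted generalized method of moments (AW-GMM). Their theory holds the number of features $d$ fixed. Their misspecification experiment suggests that $d$ matters: enlarging the model first helps and then hurts. We ask how large the model can be, and what any estimator must pay for its size.

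Existing results point in different directions. In adaptive linear regression, the squared error of one coefficient, relative to its least squares variance, can be inflated by a factor $d\log n$ (Khamaru et al. 2025, Lin et al. 2023). In linear off-policy evaluation, the leading error term can be free of dimension (Duan and Wang 2020, Li and Jiang 2026). These results model the entire action-value function, and their leading term describes samples large enough to cover the feature space. The sharp tabular results similarly need $n\epsilon$ to exceed the number of states (Xie et al. 2019, Yin and Wang 2020). Lower bounds for offline RL show that realizability and coverage alone do not give efficient evaluation (Wang et al. 2021, Foster et al. 2022, Jia et al. 2024). To our knowledge, no matching bounds are known once $d$ exceeds the number of exploratory steps, even for independent episodes.

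### 1.1. Our Contributions

Our first contribution is the minimax rate. We allow a different dimension at each stage. With a common dimension, the rate has three regimes, each capped at one.

| Dimension | Minimax mean squared error |
|---|---|
| $d\le n\epsilon$ | $1/(n\epsilon)$ |
| $n\epsilon\le d\le n$ | $d^{L-1}/(n\epsilon)^L$ |
| $d\ge n$ | $1/(n\epsilon^L)$ |

Dimension is therefore free up to $n\epsilon$, and beyond that point its cost compounds across stages. Consistent evaluation remains possible when $n\epsilon$ is much smaller than $d$, provided it is much larger than $d^{1-1/L}$. Once $d\ge n$, the blip model gives no worst-case gain over importance weighting.

The lower bound has a simple explanation. An exploratory step informs us about the policy value only if we can follow it through all later stages. At each stage this requires that the same episode explores again, which has probability $\epsilon$, or that another episode explores in the same feature direction, which has probability about $n\epsilon/d$. We make this precise by hiding random signs in the states. Hidden state labels also drive the lower bound of Foster et al. (2022), and our information calculation follows the information-percolation principle of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

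Our second contribution is an estimator that attains the rate under arbitrary adaptivity, with a finite-sample confidence interval of optimal order. It balances features stage by stage, an idea used for independent trajectories by Viviano and Bradic (2021) and Li and Jiang (2026). Its online update is a variant of the decorrelation of Deshpande et al. (2018) and of the randomized Kaczmarz method (Strohmer and Vershynin 2009). Two choices give the rate. The features of all episodes are used for balancing, whether or not they explore. Later stages are also corrected on later episodes. A similar per-stage factor arises in the tabular variance recursion of Xie et al. (2019), who take $n$ large enough to keep it bounded.

Our third contribution shows that a new estimator is needed. For an $\epsilon$-greedy agent that updates once, AW-GMM has mean squared error of order at least $d/(n\epsilon)$, and its interval undercovers. The example satisfies the assumptions of SZ, so their corollary on uniform confidence intervals does not hold as stated.

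Finally, we treat blips that are $\beta$-Hölder in $q$ covariates. For $\beta<q/2$, the minimax mean squared error is

$$
\min\Big\{(n\epsilon)^{-\frac{2\beta L}{2\beta+(L-1)q}},\ \frac1{n\epsilon^L}\Big\}.
$$

At $L=2$, the first exponent is that of Robins et al. (2009) for a missing-data mean when one nuisance function has no smoothness. We have not seen the exponents for $L\ge3$ before.

Throughout, treatments are binary and constants may depend on $L$. Our intervals are conservative, and we do not claim a normal limit.

## 2. Setup

### 2.1. Episodes and Blip Functions

An episode is a sequence $(S_1,T_1,\dots,S_L,T_L,Y)$ of states, treatments $T_j\in\{0,1\}$ and a final outcome $Y\in[-1,1]$. Write $H_j=(S_{1:j},T_{1:j-1})$ for the history at stage $j$. An *environment* specifies the laws of $S_1$, of $S_{j+1}$ given $(H_j,T_j)$, and of $Y$ given $(H_L,T_L)$. A *policy* $\pi$ specifies treatment probabilities $\pi_j(H_j)\in[0,1]$, and $\mathbb E^\pi$ denotes expectation under it.

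We evaluate the policy that never treats. Put $V_{L+1}=Y$ and, going backward,

$$
Q_j(H_j,t)=\mathbb E[V_{j+1}\mid H_j,T_j=t],\qquad V_j=Q_j(H_j,0),\qquad \gamma_j(H_j)=Q_j(H_j,1)-Q_j(H_j,0).
$$

The function $\gamma_j$ is the blip at stage $j$, and the policy value is $\theta_0^*=\mathbb E V_1$.

**Assumption 1 (Linear Blips).** For $j=2,\dots,L$, we have $\gamma_j(H_j)=X_j^\top\theta_j^*$, where $X_j\in\mathbb R^{d_j}$ is a known function of $H_j$.

**Assumption 2 (Well-Conditioned Features).** There is a known $\kappa\ge1$ such that, for $j=2,\dots,L$ and every policy $\pi$,

$$
\|X_j\|^2\le\kappa d_j,\qquad \kappa^{-1}I\preceq\mathbb E^\pi[X_jX_j^\top]\preceq\kappa I .
$$

**Remark 1.** The first blip needs no model. Any other deterministic evaluation policy is covered by recoding $T_j$ as the indicator of departing from it, which changes only the signs of the features. SZ bound the norm and the conditional second moment of $X_j$ with a single constant, which forces the dimension to be bounded. Assumption 2 separates dimension from conditioning.

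### 2.2. Research Question

**Adaptive data.** An agent runs $n$ episodes in a fixed environment. Let $\mathcal F_i$ contain the first $i-1$ episodes and any randomness the agent uses to choose its next policy $\pi_i$. Let $\mathcal F^+_{i,j}=\sigma(\mathcal F_i,H_{i,j})$ and $\mathcal F_{i,0}^+=\mathcal F_i$.

**Assumption 3 (Known Policy with Overlap).** Given $\mathcal F_i$, episode $i$ is drawn from the environment under $\pi_i$. The probabilities $p_{i,j}=\pi_{i,j}(H_{i,j})$ are recorded and lie in $[\epsilon,1-\epsilon]$.

**Goal.** We seek the smallest worst-case mean squared error for $\theta_0^*$. With $N=n\epsilon$ and $d=(d_2,\dots,d_L)$, the answer is expressed through

$$
\mathcal R(d)=\frac1N\prod_{j=2}^L\Big(1+\frac{\min(d_j,n)}N\Big).\tag{1}
$$

**Notation.** We assume $L\ge2$, $n\ge4L$, $\epsilon\le1/2$ and $N\ge1$. We write $\mathbb E_i$ and $\mathbb E^+_{i,j}$ for expectations given $\mathcal F_i$ and $\mathcal F^+_{i,j}$. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $L$ and $\kappa$, and in Section 6 also on the Hölder parameters. The standard basis vectors are $\mathbf e_v$.

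## 3. Identification and Estimation

### 3.1. Identification via Balancing Weights

Start from deterministic weights $w_{i,1}$ that sum to one. For bounded $\mathcal F_{i,j}^+$-measurable corrections $a_{i,j}$, define

$$
w_{i,j+1}=w_{i,j}-a_{i,j}\zeta_{i,j},\qquad \zeta_{i,j}=\frac{T_{i,j}-p_{i,j}}{p_{i,j}(1-p_{i,j})},\qquad \hat\theta=\sum_{i=1}^n w_{i,L+1}Y_i.\tag{2}
$$

The conditional second moments $\nu_{i,j}=\mathbb E^+_{i,j}[w_{i,j+1}^2]$ are observable:

$$
\nu_{i,0}=w_{i,1}^2,\qquad \nu_{i,j}=w_{i,j}^2+\frac{a_{i,j}^2}{p_{i,j}(1-p_{i,j})}\quad(j\ge1).
$$

**Lemma 1 (Error Decomposition).** Under Assumption 3,

$$
\hat\theta-\theta_0^*=M+\sum_{j=1}^L\sum_{i=1}^n(w_{i,j}p_{i,j}-a_{i,j})\gamma_j(H_{i,j}).\tag{3}
$$

Here $M=\sum_i\sum_{j=0}^LD_{i,j}$ is a sum of martingale differences, with $\mathbb E^+_{i,j}D_{i,j}^2\le\nu_{i,j}$ and $D_{i,j}^2\le2w_{i,j+1}^2+2\nu_{i,j}$.

There are two ways to remove the stage-$j$ term of (3). Taking $a_{i,j}=w_{i,j}p_{i,j}$ removes it episode by episode. This is importance weighting, since it gives $w_{i,j+1}=w_{i,j}(1-T_{i,j})/(1-p_{i,j})$. Under Assumption 1, it is also enough that

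$$
\sum_ia_{i,j}X_{i,j}=\sum_iw_{i,j}p_{i,j}X_{i,j},\tag{4}
$$

which spreads the correction over many episodes.

### 3.2. The Effect of Dimension on AW-GMM

AW-GMM estimates the blips from all episodes and subtracts the estimated effects of the treatments that were given. A learning agent favors treatments whose effects it has overestimated, and the resulting errors add up over features.

**Example 1.** At every stage, including the first, let $X_j=\sqrt d\,\mathbf e_{v_j}$ with $v_j$ uniform on $\{1,\dots,d\}$ and independent of the past. Let $Y$ be an independent fair sign, so all blips and $\theta_0^*$ vanish. Take $n$ even. In the first $n/2$ episodes the agent treats with probability $\epsilon$. Afterward, at stage $j$ in state $v$, it treats with probability $1-\epsilon$ if

$$
\sum_{i\le n/2}\mathbf 1\{v_{i,j}=v\}(T_{i,j}-\epsilon)Y_i>0,
$$

and with probability $\epsilon$ otherwise.

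**Proposition 1.** Fix $L$, $d$ and $\epsilon\le1/4$ in Example 1. Let $\hat\theta^{\rm GMM}_0$ be the AW-GMM estimate of the policy value with the oracle normality weights of SZ, and let $\hat s$ be its standard error. Then

$$
\liminf_{n\to\infty}\ n\epsilon\,\mathbb E(\hat\theta_0^{\rm GMM}-\theta_0^*)^2\ge\frac{L^2d}{64\pi}.
$$

For every critical value $0<z_0<\sqrt{Ld}/11$,

$$
\limsup_{n\to\infty}\ \mathbb P\big(|\hat\theta_0^{\rm GMM}-\theta_0^*|\le z_0\hat s\big)\le\big(\sqrt{Ld}/11-z_0\big)^{-2}.
$$

**Remark 2.** The example is bounded and homoscedastic, and its exploration does not decay. It therefore contradicts Theorem 2 and Corollary 2 of SZ. Their proof applies a Gaussian approximation for deterministic convex sets to a set that depends on the random Jacobian. Khamaru et al. (2025, Section 3.2.2) caution against the same step in linear regression. The example does not contradict the consistency results of SZ or the normality of their weighted moment vector.

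### 3.3. Forward Balancing

We avoid this bias by first recording the right side of (4) and then matching it on later episodes.

**Algorithm 1 (Forward Balancing).**

1. Let $m=\lfloor n/(2L)\rfloor$. Split the first $2mL$ episodes into consecutive folds $I_1,\dots,I_L$ of size $2m$. Set $w_{i,1}=1/(2m)$ on $I_1$ and $w_{i,1}=0$ elsewhere.
2. Call stage $j$ *pooled* if $j\ge2$ and $\kappa^2d_j\log n\le m$. At every other stage, set $a_{i,j}=w_{i,j}p_{i,j}$ for all $i$.
3. At a pooled stage, set $a_{i,j}=0$ for $i\notin I_j$. Initialize the imbalance
$$
r_{j,0}=u_j=\sum_{i\in I_1\cup\dots\cup I_{j-1}}w_{i,j}p_{i,j}X_{i,j}.
$$
When $i$ is the $t$-th episode of $I_j$, set
$$
s_t=\max(m-t+1,\,2\kappa^2d_j),\qquad a_{i,j}=\frac{2\kappa}{s_t}X_{i,j}^\top r_{j,t-1},\qquad r_{j,t}=r_{j,t-1}-a_{i,j}X_{i,j}.
$$
4. Return $\hat\theta$ from (2).

For $j\ge2$, episodes outside $I_1\cup\dots\cup I_{j-1}$ have $w_{i,j}=0$. Thus $u_j$ is the entire right side of (4), and it is known before $I_j$ begins. The step size grows during the fold, which makes the final imbalance small while keeping every correction small.

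**Lemma 2 (Online Balancing).** Suppose Assumptions 2 and 3 hold and stage $j$ is pooled. Conditionally on the data before $I_j$, for $t\le2m$ and $i\in I_j$,

$$
\mathbb E\|r_{j,t-1}\|^2\le\frac{s_t^2}{m^2}\|u_j\|^2,\qquad
\mathbb E a_{i,j}^2\le\frac{4\kappa^3}{m^2}\|u_j\|^2,\qquad
\mathbb E\|r_{j,2m}\|^2\le\frac{\|u_j\|^2}n.
$$

## 4. Accuracy of Forward Balancing

Let $\tilde d_j=d_j$ at pooled stages and $\tilde d_j=n$ otherwise. Write $\widetilde{\mathcal R}=\mathcal R(\tilde d)$.

**Theorem 1 (Upper Bound).** Under Assumptions 1–3, for every adaptive agent,

$$
\mathbb E(\hat\theta-\theta_0^*)^2\lesssim\widetilde{\mathcal R}.
$$

We have $\widetilde{\mathcal R}=\mathcal R(d)$ unless some $d_j$ lies between $m/(\kappa^2\log n)$ and $n$. Each such stage costs at most a factor of order $\log n$. We do not resolve this gap. Clipping $\hat\theta$ to $[-1,1]$ caps its risk at a constant.

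### 4.1. Post-RL Inference

Define the observable quantity

$$
\widehat\Omega=\widetilde{\mathcal R}+3\sum_{i=1}^n\sum_{j=0}^L(w_{i,j+1}^2+\nu_{i,j}).
$$

**Corollary 1 (Finite-Sample Confidence Intervals).** Under Assumptions 1–3 and for $\eta\in(0,1)$, the interval centered at $\hat\theta$ with half-length

$$
\sqrt{\widehat\Omega\,\log\frac{\widehat\Omega}{\eta^2\widetilde{\mathcal R}}}
+2\sqrt\kappa\sum_{j\text{ pooled}}\|r_{j,2m}\|
$$

contains $\theta_0^*$ with probability at least $1-\eta$. Its expected length is $\lesssim\sqrt{\widetilde{\mathcal R}\log(e/\eta)}$.

The interval needs no homoscedasticity assumption and no estimate of the transitions.

## 5. Minimax Lower Bound

**Theorem 2 (Lower Bound).** For all $L,n,\epsilon$ and $d$, there are feature maps and a finite family of environments satisfying Assumptions 1 and 2 with $\kappa=1$, for which the following holds. If the agent treats independently with probability $1-\epsilon$ at every stage, then every estimator $\tilde\theta$ satisfies

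$$
\max\ \mathbb E(\tilde\theta-\theta_0^*)^2\ge c_L\min\{1,\mathcal R(d)\},
$$

where the maximum is over the family and $c_L>0$ depends only on $L$. Every interval with coverage at least $3/4$ throughout the family has maximal expected length at least $c_L\min\{1,\mathcal R(d)\}^{1/2}$.

This agent does not adapt. Outside the logarithmic gap, adaptivity therefore changes the minimax risk by at most a constant factor.

### 5.1. The Hard Environments

Choose stages $1=j_1<\dots<j_K$, called *active*. We call stage $j_t$ *layer* $t$ and mark its variables by the subscript $[t]$. An environment is indexed by a sign $\omega$ and by hidden signs $\sigma_t(v)$, for $2\le t\le K$ and $v\le d_{[t]}$. Fix $0<\delta\le1/4$.

**Model 1.**

1. The state is $S_j=(v_j,z_j,\phi_j)$. At stage 1 all three entries equal $1$, and $\sigma_1(1)=1$.
2. For $j\ge2$, the vertex $v_j$ is uniform on $\{1,\dots,d_j\}$, and the amplitude $\phi_j\in[0,1]$ has a fixed law with mean $\bar\phi_j>0$. They are independent of each other and of the past. At an inactive stage, $z_j$ is an independent fair sign.
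3. At layer $t$, the sign $z_{[t]}$ encodes a *label* $\lambda_t=z_{[t]}\sigma_t(v_{[t]})$. Given the past and the new vertex and amplitude, $\lambda_{t+1}\in\{\pm1\}$ has mean $\frac12(1-T_{[t]})\phi_{[t]}\lambda_t$.
4. Let $\delta_t=\delta\prod_{t'>t}(\bar\phi_{[t']}/2)$. The outcome $Y\in\{0,\pm1\}$ has conditional moments
$$
\mathbb E[Y\mid H_L,T_L]=\omega\delta(1-T_{[K]})\phi_{[K]}\lambda_K,\qquad
\mathbb E[Y^2\mid H_L,T_L]=1-\sum_{t=1}^KT_{[t]}\delta_t^2\phi_{[t]}^2.
$$

The second moment is at least $11/12$, so this is a valid law. Withholding treatment passes a noisy copy of the label to the next layer, and treating erases it. Theorem 2 uses $\phi_j\equiv1$ and $X_j=\sqrt{d_j}\,z_j\mathbf e_{v_j}$. General amplitudes are needed only in Section 6.

**Lemma 3.** In Model 1, $\theta_0^*=\omega\delta_1$. The blip at layer $t$ is $-\omega\delta_t\phi_{[t]}z_{[t]}\sigma_t(v_{[t]})$, and the other blips vanish. The mean and variance of the residual $Y-\sum_{k\ge j}T_k\gamma_k$ given $(H_j,T_j)$ depend neither on $T_j$ nor on the policy.

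**Remark 3.** The environments of Theorem 2 thus meet the homoscedasticity assumption of SZ. Their features have identity second moment conditionally on the past. Their first blip is the constant $-\theta_0^*$, so the lower bound also applies to this scalar dynamic treatment effect.

Let $\bar P_\omega$ be the law of the $n$ episodes, averaged over independent uniform hidden signs.

**Lemma 4 (Information Bound).** Let all treatments be drawn independently of each other and of the past, with $\mathbb P(T_{i,j}=0)=\epsilon_i$. Suppose that, for some $\Lambda\ge1$,

$$
\sum_{i=1}^n\epsilon_i^{\ell}\le\Lambda\max(n\epsilon^{\ell},1),\qquad \ell=1,\dots,L.\tag{5}
$$

Make stage $j\ge2$ active exactly when $d_j\ge2L^3\Lambda N$. Then

$$
\mathrm{KL}(\bar P_+,\bar P_-)\le\frac{C_L\Lambda^L\delta^2}{\min\{1,\mathcal R(d)\}},
$$

where $C_L$ depends only on $L$.

### 5.2. Rates under Decaying Exploration

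Condition (5) also covers the exploration schedules of SZ.

**Corollary 2.** Fix $\alpha\in[0,1)$, $c_0\in(0,1/2]$ and $\tau\ge0$. Let $d_j=\lceil n^\tau\rceil$, and let the agent give each treatment probability at least $c_0i^{-\alpha}$ in episode $i$. Up to logarithmic factors, the minimax mean squared error is $\min(1,n^{-\chi})$, where

$$
\chi=1-\alpha-(L-1)\min\{\alpha,\ (\tau-1+\alpha)_+\}.
$$

A polynomial rate is possible if and only if $\alpha<1/L$ or $\tau<(1-\alpha)L/(L-1)$.

## 6. Application to Smooth Blip Functions

We now treat the linear model as an approximation, as in the misspecification experiment of SZ. The following condition replaces Assumptions 1 and 2.

**Assumption 4 (Smooth Blips).** For $j\ge2$, we have $\gamma_j(H_j)=g_j(W_j)$, where $W_j\in[0,1]^{q_j}$ is a known function of $H_j$ and $g_j$ is in the unit Hölder ball of order $\beta_j>0$. Under every policy, $W_j$ has a density between $1/\kappa$ and $\kappa$, where $\kappa\ge2$.

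Neither the transition laws nor the value functions need be smooth. Let $\delta_*>0$ solve

$$
\delta_*^2=\mathcal R\big(\delta_*^{-q_2/\beta_2},\dots,\delta_*^{-q_L/\beta_L}\big).\tag{6}
$$

The solution exists and is unique because the right side is positive, continuous and nonincreasing.

**Theorem 3.** Under Assumptions 3 and 4, the minimax mean squared error is at least of order $\min(1,\delta_*^2)$. Forward balancing with piecewise polynomial features, clipped to $[-1,1]$, attains this order up to a factor $(\log n)^{L-1}$. The factor is absent unless some $\delta_*^{-q_j/\beta_j}$ lies in $(cn/\log n,\,n)$, where $c>0$ is a constant. With common parameters $(\beta,q)$,

$$
\delta_*^2\asymp
\begin{cases}
(n\epsilon)^{-1},&\beta\ge q/2,\\[2pt]
\min\Big\{(n\epsilon)^{-\frac{2\beta L}{2\beta+(L-1)q}},\ (n\epsilon^L)^{-1}\Big\},&\beta<q/2.
\end{cases}\tag{7}
$$

For $\beta\ge q/2$, not knowing the form of the blips costs only a constant factor. For $\beta<q/2$, the first term of (7) uses about $(n\epsilon)^{Lq/(2\beta+(L-1)q)}$ features per stage. This exceeds the number of exploratory steps, so the middle regime of (1) governs the nonparametric problem.

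## Appendix A. Proofs of Main Lemmas

### A.1. Proof of Lemma 1

Set $D_{i,j}=w_{i,j+1}V_{i,j+1}-\mathbb E^+_{i,j}[w_{i,j+1}V_{i,j+1}]$. These are martingale differences in the lexicographic order of $(i,j)$. For $j=0$, the conditional expectation is $w_{i,1}\theta_0^*$. For $j\ge1$, we have $\mathbb E_{i,j}^+\zeta_{i,j}=0$ and $\mathbb E_{i,j}^+[\zeta_{i,j}T_{i,j}]=1$. Hence

$$
\begin{aligned}
\mathbb E^+_{i,j}[w_{i,j+1}V_{i,j+1}]
&=\mathbb E^+_{i,j}\big[(w_{i,j}-a_{i,j}\zeta_{i,j})(V_{i,j}+T_{i,j}\gamma_j(H_{i,j}))\big]\\
&=w_{i,j}V_{i,j}+(w_{i,j}p_{i,j}-a_{i,j})\gamma_j(H_{i,j}).
\end{aligned}
$$

Summing over $j$ and $i$ gives (3). Both bounds on $D_{i,j}$ follow from $|V_{i,j+1}|\le1$ and Jensen's inequality. ∎

### A.2. Proof of Lemma 2

Drop the index $j$ and put $\mu_t=2\kappa/s_t$. Since $\mu_t\|X_i\|^2\le1$,

$$
\|r_t\|^2\le\|r_{t-1}\|^2-\mu_t(X_i^\top r_{t-1})^2.
$$

The vector $r_{t-1}$ is $\mathcal F_i$-measurable, so Assumption 2 gives $\mathbb E_i\|r_t\|^2\le(1-2/s_t)\|r_{t-1}\|^2$.

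We have $s_1=m$, because the stage is pooled and $\log n\ge2$. Also $s_{t+1}\ge s_t-1$, so $1-2/s_t\le(s_{t+1}/s_t)^2$. This proves the first bound by induction. The second follows from $\mathbb E_ia_i^2\le\kappa\mu_t^2\|r_{t-1}\|^2$.

In the last $m$ steps, $s_t=2\kappa^2d$. Therefore $\mathbb E\|r_{2m}\|^2\le e^{-m/(\kappa^2d)}\|u\|^2\le\|u\|^2/n$. ∎

### A.3. Proof of Lemma 3

Backward induction gives $Q_{j_t}=\omega\delta_t(1-T_{[t]})\phi_{[t]}\lambda_t$. Treatments at inactive stages affect neither later states nor the outcome. This gives the blips and the value.

Write $Q_k=Q_k(H_k,T_k)$. The residual equals $V_j+\sum_{k\ge j}(V_{k+1}-Q_k)$, whose increments are martingale differences. Given $(H_j,T_j)$, its mean is therefore $V_j$ and its second moment is

$$
\mathbb E\Big[Y^2+\sum_{k\ge j}(V_k^2-Q_k^2)\ \Big|\ H_j,T_j\Big].
$$

In Model 1, $V_k^2-Q_k^2=T_k\gamma_k^2$ and $\mathbb E[Y^2\mid H_L,T_L]=1-\sum_kT_k\gamma_k^2$. The second moment is thus $1-\sum_{k<j}T_k\gamma_k^2$, a function of $H_j$ alone. ∎

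### A.4. Proof of Lemma 4

**Step 1: Reduce to connectivity.** Let $\mathcal G$ consist of all treatments, vertices, amplitudes, inactive states and values $|Y_i|$. Its law does not depend on $(\omega,\sigma)$. Given $\mathcal G$, the remaining data are equivalent to the products

$$
\begin{aligned}
z_{i,[t]}z_{i,[t+1]}&=\sigma_t(v_{i,[t]})\,\sigma_{t+1}(v_{i,[t+1]})\,\xi_{i,t}\quad(t<K),\\
z_{i,[K]}Y_i&=\omega\,\sigma_K(v_{i,[K]})\,\xi_{i,K},
\end{aligned}
$$

where $\xi_{i,t}=\lambda_{i,t}\lambda_{i,t+1}$ and $\xi_{i,K}=\omega\lambda_{i,K}Y_i$. Given $(\mathcal G,\omega,\sigma)$, the $\xi_{i,t}$ are independent, with laws determined by $\mathcal G$. Each is symmetric when $T_{i,[t]}=1$. The variable $\xi_{i,K}$ is either identically zero or a sign with mean in $[0,12\delta/11]$.

Form a graph on the vertices of the $K$ layers. Join $v_{i,[t]}$ to $v_{i,[t+1]}$ whenever $t<K$ and $T_{i,[t]}=0$. Call the single vertex of layer 1 the *root*. Reveal the product of the hidden signs of every two vertices in the same component. This can only increase the divergence. What remains unknown about $\sigma$ is one independent fair sign for each component that does not contain the root.

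The products with $t<K$ now have laws that depend neither on $\omega$ nor on these remaining signs. In a component without the root, the products $z_{i,[K]}Y_i$ depend on $\omega$ only through its product with that component's fair sign. Their joint law is therefore free of $\omega$ as well.

Let $J$ count the episodes with $T_{i,[K]}=0$ and $v_{i,[K]}$ in the root's component. Only these episodes contribute to the divergence. Two signs with means $\pm\mu$, where $0\le\mu\le1/2$, have divergence $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$. Consequently,

$$
\mathrm{KL}(\bar P_+,\bar P_-)\le5\delta^2\,\mathbb EJ.\tag{8}
$$

**Step 2: Count connections.** A *run* of episode $i$ is a maximal interval $[b,b']$, with $1\le b<b'\le K+1$, such that $T_{i,[t]}=0$ for $b\le t<b'$. It visits that episode's vertices at layers $b,\dots,\min(b',K)$. Distinct runs involve disjoint sets of treatment variables and disjoint sets of vertex variables, even within one episode.

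Each episode counted by $J$ has a run ending at $K+1$. A shortest connection from the root to that run is a sequence of distinct runs, with intervals $[b_1,b_1'],\dots,[b_k,b_k']$, such that:

- $b_1=1$ and $b_k'=K+1$;
- runs $l$ and $l+1$ visit a common vertex at some layer $t_l\in\{2,\dots,K\}$.

Call the list of intervals and meeting layers a *pattern*. There are at most $L^{3k}$ patterns with $k$ runs. By the disjointness just noted, the expected number of sequences with a given pattern is at most

$$
\prod_{l=1}^k\Big(\sum_i\epsilon_i^{\,b_l'-b_l}\Big)\prod_{l=1}^{k-1}\frac1{d_{[t_l]}}.\tag{9}
$$

In any pattern, every layer $t\in\{2,\dots,K\}$ is interior to some interval or is a meeting layer. To see this, take the first $l$ with $b_l'>t$. If $b_l<t$, then $t$ is interior. Otherwise $l\ge2$ and $t\le b_l\le t_{l-1}\le b_{l-1}'\le t$.

**Step 3: Sum over patterns.** Put $x_t=\Lambda N/d_{[t]}$ and $x=1/(2L^3)$, so that $x_t\le x$ for $t\ge2$. Suppose first that every interval of the pattern satisfies $n\epsilon^{b_l'-b_l}\ge1$. By (5), the expression (9) is at most

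$$
\Lambda N\prod_{l=1}^k\epsilon^{\,b_l'-b_l-1}\prod_{l=1}^{k-1}x_{t_l}
\le\Lambda N\,x^{(k-L)_+}\prod_{t=2}^K\max(\epsilon,x_t).
$$

Indeed, each interior layer supplies a factor $\epsilon$ and each meeting supplies a factor $x_{t_l}$. After one factor is assigned to every layer, at least $(k-L)_+$ meeting factors remain.

If instead some interval has $n\epsilon^{b_l'-b_l}<1$, bound its sum in (9) by $\Lambda$ and the other sums by $\Lambda N$. Then (9) is at most $\Lambda x^{k-1}$.

Since $\sum_{k\ge1}L^{3k}x^{(k-L)_+}\le(L+1)L^{3L}$, we obtain

$$
\mathbb EJ\le(L+1)L^{3L}\Lambda\Big(1+N\prod_{t=2}^K\max(\epsilon,x_t)\Big).\tag{10}
$$

Finally, let $f_j=1+\min(d_j,n)/N$. At an active stage $j=j_t\ge2$ we have $\min(d_j,n)\ge N$, so $\max(\epsilon,x_t)\le2\Lambda/f_j$. At an inactive stage, $1\le3L^3\Lambda/f_j$. Hence

$$
N\prod_{t=2}^K\max(\epsilon,x_t)\le(3L^3\Lambda)^{L-1}/\mathcal R(d).
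$$

Combining this with (8) and (10) proves the lemma. ∎

## Appendix B. Proof of Theorem 1

Let $A_j=\sum_i\mathbb Ew_{i,j}^2$. Let $U_j=\mathbb E\|u_j\|^2$ at pooled stages and $U_j=0$ otherwise.

**Step 1: Growth of the weights.** We have $A_1=1/(2m)$. By the formula for $\nu_{i,j}$, the bound $p_{i,j}(1-p_{i,j})\ge\epsilon/2$ and Lemma 2,

$$
A_{j+1}\le
\begin{cases}
A_j/\epsilon,&j\text{ not pooled},\\
A_j+16\kappa^3U_j/(m\epsilon),&j\text{ pooled}.
\end{cases}\tag{11}
$$

**Step 2: Size of the imbalance.** Fix a pooled stage $j$ and write $u_j=\sum_iZ_i$, where $Z_i=w_{i,j}p_{i,j}X_{i,j}$. Orthogonality of martingale differences gives

$$
\mathbb E\Big\|\sum_i(Z_i-\mathbb E_iZ_i)\Big\|^2\le\kappa d_jA_j.
$$

We next bound the conditional means without any factor of dimension. Let $y$ be a unit vector.

For $i\in I_1$, the variable $2mw_{i,j}$ is a likelihood ratio with respect to $\pi_i$. It corresponds to the policy that withholds treatment at the unpooled stages before $j$ and otherwise follows $\pi_i$. Assumption 2 gives $|\mathbb E_i[y^\top Z_i]|\le\sqrt\kappa/(2m)$.

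For $i\in I_k$ with $2\le k<j$, all weights vanish unless $k$ is pooled. If it is pooled, then $|w_{i,j}|=|a_{i,k}|(\rho^0+\rho^1)$. Here $\rho^t$ is the likelihood ratio of the policy that sets $T_k=t$, withholds treatment at the unpooled stages between $k$ and $j$, and otherwise follows $\pi_i$. Since $\mathbb E^+_{i,k}\rho^t=1$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_i\big[|a_{i,k}|\,\rho^t\,|y^\top X_{i,j}|\big]
\le\big(\mathbb E_ia_{i,k}^2\big)^{1/2}\big(\mathbb E_i[\rho^t(y^\top X_{i,j})^2]\big)^{1/2}
\le\big(\kappa\,\mathbb E_ia_{i,k}^2\big)^{1/2}.
$$

Thus $\|\mathbb E_iZ_i\|^2\le4\kappa\,\mathbb E_ia_{i,k}^2$. By Lemma 2, $\mathbb E\|\sum_{i\in I_k}\mathbb E_iZ_i\|^2\le64\kappa^4U_k$. Minkowski's inequality now yields

$$
\sqrt{U_j}\le\sqrt{\kappa d_jA_j}+\sqrt\kappa+8\kappa^2\sum_{k<j}\sqrt{U_k}.\tag{12}
$$

**Step 3: Induction.** Let $G_j=\prod_{k=2}^j(1+\tilde d_k/N)$, with $G_1=1$. We claim that

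$$
U_j\lesssim G_j,\qquad A_{j+1}\lesssim G_j/N.\tag{13}
$$

For $j=1$, this follows from (11) and $m\ge n/(4L)$. At a pooled stage, (12) gives $U_j\lesssim(1+d_j/N)G_{j-1}=G_j$, and (11) then bounds $A_{j+1}$. At an unpooled stage $j\ge2$, use (11) and $G_j\ge G_{j-1}/\epsilon$.

By (3) and Assumption 1,

$$
\hat\theta-\theta_0^*=M+\sum_{j\text{ pooled}}r_{j,2m}^\top\theta_j^*.\tag{14}
$$

Lemma 1 gives $\mathbb EM^2\le\sum_{j=1}^{L+1}A_j\lesssim G_L/N=\widetilde{\mathcal R}$. Since $|\gamma_j|\le2$, Assumption 2 gives $\|\theta_j^*\|\le2\sqrt\kappa$. Lemma 2 gives $\mathbb E\|r_{j,2m}\|^2\le U_j/n\lesssim\widetilde{\mathcal R}$. Substituting these bounds in (14) completes the proof. ∎

## Appendix C. Proof of Theorem 2

Take Model 1 with $\phi_j\equiv1$ and $X_j=\sqrt{d_j}\,z_j\mathbf e_{v_j}$. The blips are linear by Lemma 3. The vertices are uniform under every policy, so Assumption 2 holds with $\kappa=1$.

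Apply Lemma 4 with $\epsilon_i=\epsilon$ and $\Lambda=1$. Choose $\delta^2=c\min\{1,\mathcal R(d)\}$, with $c$ depending only on $L$ and small enough that $\delta\le1/4$ and the divergence is at most $1/8$. By Pinsker's inequality, $\bar P_+$ and $\bar P_-$ are within $1/4$ in total variation.

Under $\bar P_\omega$, the value is $\omega\delta_1$, where $\delta_1\ge2^{1-L}\delta$. Every test of $\omega$ has average error at least $3/8$. Testing with the sign of $\tilde\theta$ shows that its average squared error is at least $3\delta_1^2/8$.

An interval with coverage $3/4$ contains both $\delta_1$ and $-\delta_1$ with $\bar P_+$-probability at least $1/4$. Its expected length under $\bar P_+$ is therefore at least $\delta_1/2$. A maximum over the family is at least an average, so both claims follow. ∎

## Appendix D. Proofs of the Corollaries and Proposition 1

### D.1. Proof of Corollary 1

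We use the exponential supermartingale of Bercu and Touati (2008) and the mixture argument of de la Peña et al. (2004). For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence, for every real $s$,

$$
\mathbb E^+_{i,j}\exp\Big(sD_{i,j}-\frac{s^2}2\big(D_{i,j}^2+\mathbb E^+_{i,j}D_{i,j}^2\big)\Big)\le1.
$$

Iterating and using Lemma 1 gives $\mathbb E\exp\{sM-s^2(\widehat\Omega-\widetilde{\mathcal R})/2\}\le1$. Integrate over $s\sim\mathcal N(0,1/\widetilde{\mathcal R})$ to get

$$
\mathbb E\Big[(\widetilde{\mathcal R}/\widehat\Omega)^{1/2}\exp\big(M^2/(2\widehat\Omega)\big)\Big]\le1.
$$

Coverage follows from Markov's inequality, (14) and $\|\theta_j^*\|\le2\sqrt\kappa$.

For the length, let $x=\widehat\Omega/\widetilde{\mathcal R}\ge1$. By (13), $\mathbb Ex\lesssim1$. Now use $\sqrt{x\log(x/\eta^2)}\le x+\sqrt{2x\log(1/\eta)}$ and $\mathbb E\|r_{j,2m}\|^2\lesssim\widetilde{\mathcal R}$. ∎

### D.2. Proof of Corollary 2

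Set $\epsilon=c_0n^{-\alpha}$. Then $\mathcal R(d)$ is of order $n^{-\chi}$, and Theorem 1 with clipping gives the upper bound. For $\epsilon_i=c_0i^{-\alpha}$,

$$
\sum_{i=1}^n\epsilon_i^\ell=\sum_{i=1}^n\frac{c_0^\ell\,i^{1-\ell\alpha}}i\le(1+\log n)\max(n\epsilon^\ell,1).
$$

So (5) holds with $\Lambda=1+\log n$. Repeat Appendix C with $\delta^2=c\Lambda^{-L}\min\{1,\mathcal R(d)\}$. The last statement of the corollary is the condition $\chi>0$. ∎

### D.3. Proof of Proposition 1

Let $\bar\epsilon=\epsilon(1-\epsilon)$. The residuals have second moment one and the features have identity second moment. The oracle weights therefore give the instruments $\psi_{i,0}=1$ and $\psi_{i,j}=X_{i,j}(T_{i,j}-p_{i,j})/\sqrt{\bar\epsilon}$. The weighted moment equations are

$$
\frac1n\sum_i\psi_{i,j}\Big(Y_i-\theta_0\mathbf 1\{j=0\}-\sum_{k\ge\max(j,1)}T_{i,k}X_{i,k}^\top\theta_k\Big)=0,\qquad j=0,\dots,L.
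$$

Write them as $B_n\theta=n^{-1/2}G$, with $G=n^{-1/2}\sum_i\psi_iY_i$. The standard error of SZ satisfies $n\hat s^2=(B_n^{-1}\widehat\Xi_nB_n^{-\top})_{00}$. Here $\widehat\Xi_n$ is block diagonal with blocks $1$ and $n^{-1}\sum_iX_{i,j}X_{i,j}^\top$, so $\widehat\Xi_n\to I$ in probability.

Write $G=(Z+Z')/\sqrt2$, where $Z$ and $Z'$ are the standardized sums over the two halves of the sample. The summands are bounded martingale differences with conditional covariance $I$. By the martingale central limit theorem, $(Z,Z')$ converges to a standard normal vector.

The agent's second policy at $(j,v)$ is determined by the sign of $Z_{j,v}$. The treatment probability there, averaged over both halves, is

$$
b_{j,v}=\epsilon+(\tfrac12-\epsilon)\mathbf 1\{Z_{j,v}>0\}.
$$

By the martingale law of large numbers, the first row of $B_n$ is $(1,b^\top/\sqrt d)+o_P(1)$. The remaining rows are $(0,\sqrt{\bar\epsilon}\,I)+o_P(1)$. With probability tending to one, the equations thus have a unique root, which is interior to the parameter space and equals the GMM estimate. Moreover,

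$$
\sqrt n\,\hat\theta_0^{\rm GMM}=G_0-\frac1{\sqrt{d\bar\epsilon}}\sum_{j,v}b_{j,v}G_{j,v}+o_P(1),\qquad
n\hat s^2=1+\frac{\|b\|^2}{d\bar\epsilon}+o_P(1).
$$

In the limit, $G_0$ and the $Ld$ products $b_{j,v}G_{j,v}$ are independent. Each product has mean $(1-2\epsilon)/(4\sqrt\pi)\ge1/(8\sqrt\pi)$ and second moment at most $1/4$. The limit of $\sqrt n\,\hat\theta_0^{\rm GMM}$ therefore has squared mean at least $L^2d/(64\pi\bar\epsilon)$. Fatou's lemma gives the first claim.

Both the variance of this limit and the limit of $n\hat s^2$ are at most $1+L/(4\bar\epsilon)\le L/(2\bar\epsilon)$. The absolute mean exceeds $\sqrt{L/(2\bar\epsilon)}$ by a factor of at least $\sqrt{Ld/(32\pi)}>\sqrt{Ld}/11$. The portmanteau theorem and Chebyshev's inequality give the second claim. ∎

## Appendix E. Proof of Theorem 3

Let $\delta_0=\min(1,\delta_*)$. Partition $[0,1]^{q_j}$ into $k_j=h_j^{-q_j}$ cubes of side $h_j=1/\lceil\delta_0^{-1/\beta_j}\rceil$.

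### E.1. Lower Bound

Describe a point $W_j$ by its cube $v_j$ and its rescaled position $x\in[0,1]^{q_j}$ within that cube. Put

$$
z_j=\operatorname{sign}(x_1-\tfrac12),\qquad x'=(|x_1-\tfrac12|,x_2,\dots,x_{q_j}).
$$

Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,\frac12)\times(0,1)^{q_j-1}$. Use Model 1 with $k_j$ vertices at stage $j$. Draw $x'$ uniformly and independently, and set $\phi_j=\psi(x')$. Observing $x'$ adds no information about $(\omega,\sigma)$ beyond $\phi_j$.

Given the past, $W_j$ has density between $1/2$ and $3/2$. By Lemma 3, each nonzero blip after the first is a sum of disjointly supported smooth bumps of height at most $\delta$ and scale $h_j$. Its Hölder norm is $\lesssim\delta h_j^{-\beta_j}\lesssim\delta/\delta_0$. Assumption 4 therefore holds for $\delta=c\delta_0$ with $c$ small.

Since $k_j\ge\delta_*^{-q_j/\beta_j}$, we have $\min\{1,\mathcal R(k_2,\dots,k_L)\}\ge\delta_0^2$. Lemma 4 and the argument of Appendix C give a lower bound of order $\delta_1^2\asymp\delta_0^2$.

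### E.2. Upper Bound

Clipping handles the case $\delta_*\ge1$, so assume $\delta_*<1$. On each cube, take a Lebesgue-orthonormal basis of the polynomials of degree less than $\beta_j$. Let $X_j$ collect these functions evaluated at $W_j$. Then $d_j\asymp k_j\asymp\delta_*^{-q_j/\beta_j}$, and Assumption 2 holds after enlarging $\kappa$ by a constant. Taylor's theorem gives

$$
\gamma_j=X_j^\top\theta_j+\Delta_j,\qquad |\Delta_j|\lesssim\delta_*,\qquad\|\theta_j\|\lesssim1.
$$

Also $\mathcal R(d)\asymp\delta_*^2$, and $\widetilde{\mathcal R}$ exceeds this only by the logarithmic factors in the statement. It suffices to bound the risk by a multiple of $\widetilde{\mathcal R}$. By clipping again, we may assume $\widetilde{\mathcal R}\le1$.

The bounds (13) do not use Assumption 1, so they remain valid. Relative to (14), the error has the additional term

$$
\sum_{j\text{ pooled}}\sum_i(w_{i,j}p_{i,j}-a_{i,j})\Delta_j(H_{i,j}).
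$$

It is therefore enough to show that $\sum_i|w_{i,j}|$ and $\sum_i|a_{i,j}|$ are bounded in $L^2$. We argue by induction on $j$, starting from $\sum_i|w_{i,1}|=1$.

At an unpooled stage, $|a_{i,j}|\le|w_{i,j}|$. At a pooled stage, let a superscript $(v)$ denote the block of coordinates belonging to cube $v$. An update changes only the block of the visited cube. Each block follows the recursion of Algorithm 1 with features $X^{(v)}_{i,j}$, which satisfy the same norm and eigenvalue bounds. The proof of Lemma 2 thus gives, conditionally on the data before $I_j$,

$$
\mathbb E\|r_{j,t-1}^{(v)}\|^2\le(s_t/m)^2\|u_j^{(v)}\|^2.
$$

Each cube is visited with conditional probability at most $\kappa/k_j$. By the Cauchy–Schwarz inequality within each cube,

$$
\mathbb E_i|a_{i,j}|\le\frac{2\kappa^2}{s_t\sqrt{k_j}}\sum_v\|r_{j,t-1}^{(v)}\|.
$$

By Minkowski's inequality, the conditional $L^2$ norm of $\sum_{i\in I_j}\mathbb E_i|a_{i,j}|$ is at most

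$$
\frac{4\kappa^2}{\sqrt{k_j}}\sum_v\|u_j^{(v)}\|
\le\frac{4\kappa^2}{\sqrt{k_j}}\sum_i|w_{i,j}|\,\|X_{i,j}\|
\lesssim\sum_i|w_{i,j}|.
$$

The martingale $\sum_i(|a_{i,j}|-\mathbb E_i|a_{i,j}|)$ has second moment at most $\sum_i\mathbb Ea_{i,j}^2\lesssim U_j/m\lesssim1$. Hence $\sum_i|a_{i,j}|$ is bounded in $L^2$.

At either kind of stage, $\mathbb E_{i,j}^+|w_{i,j+1}|\le|w_{i,j}|+2|a_{i,j}|$. The martingale $\sum_i(|w_{i,j+1}|-\mathbb E_{i,j}^+|w_{i,j+1}|)$ has second moment at most $A_{j+1}\lesssim1$. So $\sum_i|w_{i,j+1}|$ is bounded in $L^2$, which completes the induction.

### E.3. Common Smoothness

With common parameters, the right side of (6) is the smaller of

$$
N^{-1}\big(1+\delta_*^{-q/\beta}/N\big)^{L-1}
\qquad\text{and}\qquad
N^{-1}(1+1/\epsilon)^{L-1}\asymp(n\epsilon^L)^{-1}.
$$

So $\delta_*$ is the smaller of the two corresponding solutions. In all cases $\delta_*\ge N^{-1/2}$.

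If $\beta\ge q/2$, then $\delta_*^{-q/\beta}\le N$, and hence $\delta_*^2\asymp1/N$.

If $\beta<q/2$, put $\delta'=N^{-\beta L/(2\beta+(L-1)q)}$. Then $(\delta')^{-q/\beta}\ge N$, and the first expression evaluated at $\delta'$ lies between $(\delta')^2$ and $2^{L-1}(\delta')^2$. By monotonicity, the first solution is of order $\delta'$. This proves (7). ∎
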